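# Treatment-Edge Invariants for Many Treatments and Outcomes: Exhaustiveness, Nonredundancy and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjustment score is usually chosen before anyone knows whether treatment affects the outcome, which motivates criteria that do not depend on the answer. For one score, one treatment and one outcome, Strobl (2026) showed that exactly two of six pairwise dependence relations have this invariance, and left the case of several treatments and outcomes open. We settle that case for any temporal order, any set of unknown edges and arbitrary latent variables. We list all invariant dependence relations and identify their unique nonredundant subset. We then ask when the pairwise invariant relations determine every invariant property of the conditional independence structure. When no variable is both a treatment and an outcome, they do so exactly when the unknown edges are closed under moving their heads forward in time. Without that condition, deciding whether two graphs share all invariants is PSPACE-complete. Finally, for outcomes that cause no other observed variable, we find a maximal invariant among all observable constraints. In the original three-variable problem it takes five values, whereas the two known relations take four. The extra invariant excludes pure instruments.

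## 1. Introduction

Observational studies commonly record several treatments and outcomes, all subject to latent causes. An investigator who compresses baseline variables into an adjustment score must do so before learning which treatments have an effect. It is therefore natural to judge a score by features of the causal structure that would be the same with or without those effects.

Strobl (2026, Theorem 1) made this precise for a score $S$, a treatment $T$ and an outcome $Y$, in that temporal order. Of the six pairwise dependence relations, exactly $S\not\perp T$ and $S\not\perp Y\mid T$ are unaffected by adding or deleting $T\to Y$, and neither implies the other. These relations underlie the COMPACT algorithm. The discussion in that paper raises the question of multiple treatments or outcomes.

A second question arises even for three variables, because the theorem is exhaustive only within a list of six statements. A logical combination of statements can be invariant when its parts are not. Latent-variable graphs also impose constraints other than conditional independence. We therefore seek a *maximal invariant*, from which every other invariant can be computed.

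The paper establishes four results.

(a) We classify all invariant relations, including those between sets of variables, and find the unique nonredundant subset (Section 4).

(b) We show that the pairwise invariant relations form a maximal invariant when the unknown edges are *forward closed*. This condition is necessary whenever treatments and outcomes are distinct variables (Section 5.1).

(c) We prove that comparing two graphs on all invariants is PSPACE-complete in general (Section 5.2).

(d) For terminal outcomes, we find a maximal invariant among all observable constraints. It strictly reduces the graph class selected by the two original relations (Section 5.3).

Supplementary Materials S1 compares these results with earlier work.

## 2. Motivating Example

Take the order $S\prec T\prec Y_1\prec Y_2$, and let $T\to Y_1$ be the only edge to be added or deleted. The statement $Y_2\perp(S,T)\mid Y_1$ is not invariant. It holds in the graph whose only edge is $Y_1\leftrightarrow Y_2$, representing a latent common cause, and fails once $T\to Y_1$ is added. Now consider the conjunction
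$$
S\not\perp Y_1\mid T\quad\text{and}\quad Y_2\perp(S,T)\mid Y_1. \tag{1}
$$
Given its first part, an edge $Y_1\leftrightarrow Y_2$ would connect $S$ to $Y_2$ given $(T,Y_1)$, contradicting the second part. Thus (1) says that $S\not\perp Y_1\mid T$ and that $Y_2$ has no edge except possibly $Y_1\to Y_2$. Neither condition depends on $T\to Y_1$, so (1) is invariant.

A dependence can therefore protect an independence that is not invariant on its own. We will see that this adds no information if $T\to Y_2$ is also treated as unknown. In general, however, such protections can be nested deeply enough to encode any quantified Boolean formula.

## 3. Setup and notation

### 3.1. Graphs and separation

Let $V$ be a finite set of observed nodes, possibly vector valued, with a preorder $\preceq$. Write $u\prec v$ if $u\preceq v$ but not $v\preceq u$. A *graph* is a directed acyclic graph on $V$ and any latent nodes in which $u\in V$ is an ancestor of $v\in V$ only if $u\preceq v$. This covers total orders, tiers with unknown internal order, and outcomes known not to cause one another. There is no selection.

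Let $\mathcal I(G)$ be the set of d-separations $A\perp B\mid C$ of $G$, where $A,B,C\subseteq V$ are disjoint and $A,B$ are nonempty. Under faithfulness these are the conditional independences of the data. A *relation* is a statement $A\not\perp B\mid C$, identified with $B\not\perp A\mid C$. It is *pairwise* if $A$ and $B$ are single nodes. For a family $\mathcal A$ of relations, $\mathfrak G(\mathcal A)$ denotes the class of graphs satisfying all of them.

Separation depends only on the latent projection, an acyclic mixed graph on $V$ with edges $\to$ and $\leftrightarrow$ (Verma & Pearl, 1990; Richardson, 2003). Every acyclic mixed graph respecting $\preceq$ is such a projection, and projection commutes with adding a directed edge between observed nodes. We work with projections except in Section 5.3 and its proofs.

### 3.2. Unknown edges and invariance

Fix a set $F$ of *unknown edges* $t\to y$, each with $t\prec y$. We call their tails treatments and their heads outcomes. Write $G+e$ and $G\cup F$ for the graphs obtained by adding one or all of these edges.

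A *property* is any function of $\mathcal I(G)$. It is *invariant* if it takes the same value at $G$ and $G+e$ for every $G$ and every $e\in F$. Write $G\sim H$ if all invariant properties agree at $G$ and $H$.

Equivalently, $G\sim H$ if $G$ can be turned into $H$ by *moves* of two kinds: adding or deleting an edge of $F$, and passing to a graph with the same separations. Indeed, moves preserve invariant properties, and the set of graphs reachable by moves is itself an invariant property.

Define
$$
\tau(v)=\{t:\ t\to y\in F\text{ for some }y\preceq v\},\qquad
\bar F=\{t\to v:\ t\in\tau(v)\}.
$$
We call $F$ *forward closed* if $F=\bar F$. This means that $t\to y\in F$ and $y\preceq w$ imply $t\to w\in F$. Examples are:

- all edges from a block of treatments to a final block of outcomes;
- all edges from treatments to later variables in a longitudinal study.

We call $F$ *transitive* if $t\to y$ and $y\to w$ in $F$ imply $t\to w\in F$. This holds automatically when no node is both a treatment and an outcome.

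## 4. Invariant Relations for Many Treatments and Outcomes

Let $\mathcal Q_{\rm inv}$ denote the set of all invariant relations. Its *core* consists of the invariant pairwise relations that can be written as $a\not\perp b\mid C$ with $c\preceq b$ for every $c\in C$.

**Theorem 1.** *The following hold for every $V$, $\preceq$ and $F$.*

*(a)* **Exhaustiveness.** *Put $R=A\cup B\cup C$ and $R_y=\{r\in R:y\preceq r\}$. The relation $A\not\perp B\mid C$ is invariant if and only if every $t\to y\in F$ with $R_y\ne\varnothing$ satisfies one of the following:*

- *(i) $t\in C$;*
- *(ii) for $E=A$ or $E=B$, we have $t\in E$ and either $y\in E$ or $R_y\subseteq E$.*

*In particular, $a\not\perp b\mid C$ is invariant if and only if*
$$
\tau(r)\subseteq C\quad\text{for every }r\in C\cup\{a,b\}. \tag{2}
$$

*(b)* **Nonredundancy.** *A family $\mathcal A\subseteq\mathcal Q_{\rm inv}$ satisfies $\mathfrak G(\mathcal A)=\mathfrak G(\mathcal Q_{\rm inv})$ if and only if it contains the core. Moreover, for each core relation there is a graph in which that relation fails and every other relation holds.*

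**Remark.** All proofs appear in Supplementary Materials S3. Take
$$
S\prec T_1\prec\cdots\prec T_k\prec Y_1\prec\cdots\prec Y_m,
$$
with every $T_j\to Y_l$ unknown. The core has two kinds of relation:

- $a\not\perp T_j\mid C$, where $a$ and the members of $C$ precede $T_j$;
- $a\not\perp Y_l\mid T_1,\ldots,T_k,C$, where $a$ and the members of $C$ lie in $\{S,Y_1,\ldots,Y_{l-1}\}$.

Its size is
$$
\sum_{j=1}^k j2^{j-1}+\sum_{l=1}^m l2^{l-1}=(k-1)2^k+(m-1)2^m+2.
$$
For $k=m=1$ we recover the two relations of Strobl (2026). Two treatments and two outcomes give ten, none of which can be dropped.

## 5. Maximal Invariants

### 5.1. Exhaustiveness among all properties

Theorem 1 concerns single relations. The next result covers arbitrary logical combinations, such as (1).

**Theorem 2.**

*(a)* **Sufficiency.** *If $F$ is forward closed, the following are equivalent and can be decided in polynomial time:*

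- *(i) $G\sim H$;*
- *(ii) $G$ and $H$ satisfy the same pairwise invariant relations;*
- *(iii) $\mathcal I(G\cup F)=\mathcal I(H\cup F)$.*

*If every two nodes are comparable under $\preceq$, then (ii) may be restricted to the core, and no core relation can be omitted.*

*(b)* **Necessity.** *If $F$ is transitive but not forward closed, there are graphs $G\not\sim H$ that satisfy the same pairwise invariant relations.*

**Remark.** In the forward-closed case, the observed independence structure determines the structure that would hold if every unknown edge were present. That structure carries all the invariant information.

Otherwise, even relations between sets can be insufficient. In Section 2, compare $S\to Y_1\to Y_2$ with the graph obtained by adding $T\to Y_2$. Only the first satisfies (1), yet they agree on every relation allowed by Theorem 1(a). They agree when $T$ is conditioned on or no $Y_l$ appears. Each remaining invariant relation holds in both graphs, through a subpath of $S\to Y_1\to Y_2$.

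### 5.2. Complexity without forward closure

**Theorem 3.** *Given $\preceq$, $F$ and two mixed graphs $G$ and $H$, deciding whether $G\sim H$ is PSPACE-complete. This remains true when the order is total and every treatment precedes every outcome.*

**Remark.** Unless $\mathrm P=\mathrm{PSPACE}$, no maximal invariant can be computed and compared in polynomial time for general $F$.

The theorem also rules out exponentially long lists like that of Theorem 1, unless $\mathrm{NP}=\mathrm{PSPACE}$. Suppose an exhaustive list had members of polynomial length that could be recognized and evaluated in polynomial time. A member on which two graphs differ would then be a short certificate that $G\not\sim H$.

### 5.3. Constraints beyond conditional independence

Now let $G$ be a graph with its latent nodes. Let $\mathcal M(G)$ be the set of laws of $V$, over all finite state spaces, generated by structural equations on $G$ with independent errors. An *observable property* is any function of $\mathcal M(G)$, and its invariance is defined as before. This class covers all equality and inequality constraints. It includes the earlier properties because d-separation is complete for discrete laws (Meek, 1995).

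Call $y$ *terminal* if $y\preceq v$ only for $v=y$.

**Theorem 4.** *Suppose every outcome is terminal. Then*
$$
\mathcal M(G)\subseteq\mathcal M(H)\quad\Longrightarrow\quad\mathcal M(G\cup F)\subseteq\mathcal M(H\cup F).
$$
*Consequently, $\mathcal M(G\cup F)$ is an invariant observable property, and it determines every other one.*

We can make this explicit in the original problem. The *instrumental model* is $\mathcal M$ of the graph $S\to T\to Y$ with a latent common cause of $T$ and $Y$. Its laws satisfy the inequality of Pearl (1995),
$$
\max_t\sum_y\max_s\operatorname{pr}(T=t,Y=y\mid S=s)\le1. \tag{3}
$$

**Corollary 1.** *Let $V=\{S,T,Y\}$, $S\prec T\prec Y$ and $F=\{T\to Y\}$. The property that some law in $\mathcal M(G)$ violates (3) is invariant. Together with the two invariant pairwise relations, it determines every invariant observable property. Exactly five cases occur:*

| Case | $S\not\perp T$ | $S\not\perp Y\mid T$ | (3) can fail | $\mathcal M(G\cup F)$ |
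|---|---|---|---|---|
| 1 | no | no | no | laws with $S$ independent of $(T,Y)$ |
| 2 | no | yes | yes | laws with $S$ independent of $T$ |
| 3 | yes | no | no | laws with $S$ independent of $Y$ given $T$ |
| 4 | yes | yes | no | the instrumental model |
| 5 | yes | yes | yes | all laws |

**Remark.** Strobl (2026) observes that an instrument satisfies both relations while failing to control confounding. This is the merging of cases 4 and 5. The third invariant separates them, and no observable invariant divides case 5 further.

Case 5 contains the graph with edges $S\to T$ and $S\to Y$, both with and without $T\leftrightarrow Y$. Hence no invariant can certify valid adjustment within that case. The third invariant is also one-sided in practice, since a particular law from case 5 may satisfy (3).

## 6. Discussion

The two relations behind COMPACT are the smallest instance of a canonical core that exists for every design. Whether pairwise relations carry all invariant information depends on what is declared unknown. They do if a treatment that may affect one variable may also affect everything after it. Exempting some later variables creates further invariants, which can be PSPACE-hard to compare.

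The results have limits. The converse in Theorem 2 assumes transitivity. Theorem 4 assumes terminal outcomes and finite state spaces, and we do not know whether it extends to every forward-closed $F$. All results concern population structure, so estimation of scores from the larger core remains to be studied.

## References

Ansanelli, M. M., Wolfe, E. & Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

Balke, A. & Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. *Proc. 10th UAI*.

Entner, D., Hoyer, P. & Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *Proc. AISTATS*, PMLR 31, 256–264.

Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. *Proc. IEEE MLSP*.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43, 625–648.

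Lauritzen, S. & Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Ann. Statist.* 46, 2251–2278.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. 11th UAI*.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proc. 11th UAI*.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30, 145–157.

Richardson, T. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* 30, 962–1030.

Sadeghi, K. & Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli* 20, 676–696.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 177–192.

Stockmeyer, L. J. & Meyer, A. R. (1973). Word problems requiring exponential time. *Proc. 5th STOC*.

Strobl, E. V. (2026). COMPACT: Spectral adjustment scores from an exhaustive and nonredundant set of invariant relations. arXiv:2608.10305.

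Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. 6th UAI*.

Zhang, J. & Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *Proc. 21st UAI*.

# Supplementary Materials

## S1. Related Work

The closest result is Theorem 1 of Strobl (2026), from which we take the notions of treatment-edge invariance and nonredundancy. Entner et al. (2013) also use dependence and independence statements to select covariates. Their aim is to infer an effect and an adjustment set, and their rules need not be invariant.

Markov equivalence with latent variables is well understood through ancestral graphs (Richardson & Spirtes, 2002) and local transformations (Zhang & Spirtes, 2005). The relation $\sim$ is coarser because it also allows specified edges to change. Theorem 2(a) rests on the pairwise Markov theorem of Sadeghi & Lauritzen (2014). The added observation is that forward closure makes the generating statements invariant. The individual moves in our hardness proof use the familiar fact that edges between nodes with nested parent sets can be altered without changing the model (Zhang & Spirtes, 2005; Evans, 2016).

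The proof of Theorem 4 uses response-function variables, as in Balke & Pearl (1994). Inequality (3) is due to Pearl (1995), and Evans (2012) showed more generally that missing edges imply inequalities. The five models in Corollary 1 belong to the known classification of three-variable models (Evans, 2016; Ansanelli et al., 2025). Our contribution there is to show that they are exactly the values of the maximal invariant.

## S2. Graphical Tools

Every node counts as its own ancestor. A set is *ancestral* if it contains the ancestors of its members. The *districts* of an ancestral set $W$ are its connected components under bidirected edges within $W$. The *block* of a district $D$ is $D\cup\operatorname{pa}(D)$. Nodes joined by $\leftrightarrow$ are *spouses*. Put
$$
C_G(a,b)=\operatorname{an}_G(\{a,b\})\setminus\{a,b\}.
$$
We use four standard facts.

**Fact 1 (walk form of separation).** The relation $A\not\perp B\mid C$ holds exactly when some walk from $A$ to $B$ has all its colliders in $C$ and all its other interior nodes outside $C$. A shortest such walk has no interior node in $A\cup B$.

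**Fact 2** (Richardson, 2003). Join two nodes of $\operatorname{an}(A\cup B\cup C)$ whenever they lie in a common block of that set. Then $A\perp B\mid C$ exactly when $C$ separates $A$ from $B$ in the resulting undirected graph.

This has two consequences. First, two graphs have the same separations if they have the same ancestral sets and the same maximal blocks in each. Second, if $v$ has no child in an ancestral set $W$, then $x\not\perp v\mid W\setminus\{x,v\}$ exactly when $x$ lies in the block of the district of $v$.

**Fact 3** (Richardson & Spirtes, 2002). Every $G$ has a maximal ancestral graph $G^*$ with the same separations and ancestor relation. Nodes $a,b$ are nonadjacent in $G^*$ exactly when some set separates them, and then $C_G(a,b)$ does. Adjacent nodes are joined by $\leftrightarrow$ if neither is an ancestor of the other.

**Fact 4** (Sadeghi & Lauritzen, 2014, Theorems 1 and 3; Lauritzen & Sadeghi, 2018, Theorem 4). Every $\mathcal I(H)$ is a compositional graphoid, and in particular obeys weak union. If $\mathcal I(H)$ contains $a\perp b\mid C_G(a,b)$ for every pair nonadjacent in $G^*$, then $\mathcal I(G)\subseteq\mathcal I(H)$.

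## S3. Proofs

### S3.1. Theorem 1

*Exhaustiveness.* Assume the stated condition and fix $e=t\to y\in F$. A connecting walk in $G$ remains connecting in $G+e$.

Conversely, suppose a shortest connecting walk in $G+e$ uses $e$. At that occurrence, $t$ is an endpoint or a noncollider, so $t\notin C$. Follow the walk from $t$ through $y$ for as long as the edges point forward. We stop at a collider or endpoint $r$, and $r\in R_y$. Thus (ii) holds, say with $E=B$.

The walk meets $B$ only at one end, which must be this occurrence of $t$. Hence $y\notin B$ and $r\notin B$, contradicting (ii). The walk therefore avoids $e$, and the relation is invariant.

Now suppose some $t\to y\in F$ has $R_y\neq\varnothing$ and violates both (i) and (ii). We can choose $r\in R_y$, with $r=y$ if $y\in R$, so that $t$ and $r$ are not both in $A$ and not both in $B$. After exchanging $A$ and $B$ if necessary, $t\notin B$ and $r\notin A$.

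Choose $a\in A$ and $b\in B$. Let $G$ have only these edges:

- $a\leftrightarrow t$, if $t\notin A$;
- $y\to r$, if $y\ne r$;
- $r\leftrightarrow b$, if $r\in C$.

The component of $t$ avoids $B$ and the component of $y$ avoids $A$. They are disjoint, and all other nodes are isolated. Hence $A\perp B\mid C$ in $G$. Adding $t\to y$ joins the listed edges into a connecting path, so the relation is not invariant.

For a pairwise relation, (ii) is impossible when $R_y\neq\varnothing$, because it requires $E$ to contain both $t$ and a strictly later node. This gives (2).

*Nonredundancy.* Let $a\not\perp b\mid C$ be a core relation with $c\preceq b$ for all $c\in C$. Draw $c\to b$ for each $c\in C$. Join every remaining pair except $\{a,b\}$ by $\leftrightarrow$.

Only $a$ and $b$ can be separated. A separator must contain each $c\in C$, because of $a\leftrightarrow c\to b$. It must omit each other node $d$, because of $a\leftrightarrow d\leftrightarrow b$.

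The set $C$ does separate them. On any walk from $a$ to $b$, the last interior node is a noncollider in $C$ or a collider outside $C$. The given relation is therefore the only one that fails in this graph. So every $\mathcal A$ with $\mathfrak G(\mathcal A)=\mathfrak G(\mathcal Q_{\rm inv})$ contains it.

It remains to show that a graph $G$ violating any invariant relation violates a core relation. Suppose $A\perp B\mid C$ in $G$ and the corresponding relation is invariant. Choose $a_0\in A$ with no strictly later node in $A$, and choose $b_0\in B$ likewise. Weak union gives
$$
a_0\perp b_0\mid R\setminus\{a_0,b_0\}.
$$
Any $t$ satisfying (i) or (ii) with $R_y\neq\varnothing$ lies in $R\setminus\{a_0,b_0\}$, so this pairwise statement satisfies (2). The sets $F$ and $\bar F$ have the same function $\tau$. The separation therefore also holds in $K=G\cup\bar F$, and $K^*$ has a nonadjacent pair.

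Choose a nonadjacent pair $a,b$ of $K^*$ for which $\operatorname{an}_K(\{a,b\})$ is minimal under inclusion. Put $C'=C_K(a,b)$. Then $a\perp b\mid C'$ holds in $K$, and hence in its subgraph $G$. The corresponding relation is invariant by Lemma 1 below. If one of $a,b$ is an ancestor of the other, it belongs to the core.

Otherwise, every other pair in $C'\cup\{a,b\}$ has a strictly smaller ancestor set, and so is adjacent in $K^*$. Suppose the relation is not in the core. Then there are $c,c'\in C'$ with $c\not\preceq a$ and $c'\not\preceq b$. Necessarily $c$ is an ancestor of $b$ and $c'$ is an ancestor of $a$, so $c\neq c'$.

Neither of $a,c$ is an ancestor of the other, since that would give $c\preceq a$ or make $a$ an ancestor of $b$. The same holds for $b,c'$. Neither of $c,c'$ is an ancestor of the other, since that would give $c\preceq a$ or $c'\preceq b$. Thus $K^*$ contains
$$
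a\leftrightarrow c\leftrightarrow c'\leftrightarrow b.
$$
This path connects $a$ and $b$ given $C'$, a contradiction. ∎

**Lemma 1.** *If $K\supseteq\bar F$ and $a,b$ are nonadjacent in $K^*$, then $a\not\perp b\mid C_K(a,b)$ is an invariant relation.*

*Proof.* Let $r\in\operatorname{an}_K(\{a,b\})$ and $t\in\tau(r)$. By symmetry assume $r\preceq b$. Then $t\in\tau(b)$, so $t\to b$ is an edge of $K$. The nodes $a,b$ can be separated and so are nonadjacent in $K$, which gives $t\ne a$. Hence $t\in C_K(a,b)$, proving (2). ∎

### S3.2. Theorem 2

*Sufficiency.* Statement (i) implies (ii) by definition. Statement (iii) implies (i) because $G\sim G\cup F$ and $H\sim H\cup F$.

Assume (ii), and put $K=G\cup F$. Let $a,b$ be nonadjacent in $K^*$. The separation $a\perp b\mid C_K(a,b)$ holds in $K$ and is invariant by Lemma 1. It therefore holds in $G$, then in $H$ by (ii), and then in $H\cup F$. Fact 4 gives $\mathcal I(G\cup F)\subseteq\mathcal I(H\cup F)$. Exchanging $G$ and $H$ proves (iii).

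This argument compares at most $|V|(|V|-1)$ separation statements, each checkable in polynomial time. If every two nodes are comparable, all of them belong to the core, because $a\preceq b$ implies $c\preceq b$ for all $c\in C_K(a,b)$.

Finally, the graph constructed for a core relation in S3.1 differs from the complete bidirected graph on that relation alone. No core relation can therefore be omitted.

*Necessity.* Regard $F$ as a directed acyclic graph on $V$. We claim that the property
$$
\mathcal I(F)\subseteq\mathcal I(G) \tag{4}
$$
is invariant. Deleting an edge preserves it. For addition, it suffices to show that (4) implies $\mathcal I(G\cup F)=\mathcal I(F)$.

Assume (4). Nodes nonadjacent in $F$ can be separated, so they are nonadjacent in $G$. Every edge of $F$ goes strictly forward. Hence every directed edge of $G$ belongs to $F$, and the graphs $G\cup F$ and $F$ have the same ancestral sets.

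Let $D$ be a district of $G\cup F$ in one of these sets, and put $W=\operatorname{an}_F(D)$. Every node with no $F$-child in $W$ lies in $D$. Suppose there were two such nodes, $h$ and $h'$. By Fact 2, they would be separated given $W\setminus\{h,h'\}$ in $F$ but not in $G$, contradicting (4). So there is only one, say $h$, and transitivity gives
$$
W=\operatorname{an}_F(h)=\{h\}\cup\operatorname{pa}_F(h).
$$
The block of $D$ lies in $W$, which is a block of $F$. Conversely, every block of $F$ lies in a block of $G\cup F$. Fact 2 proves the claim.

Since $F$ is not forward closed, there is an edge $t\to w\in\bar F\setminus F$. Compare the empty graph with the graph whose only edge is $t\to w$. They differ only on those pairwise relations that have endpoints $t$ and $w$. None of these is invariant, by (2) and $t\in\tau(w)$. The empty graph satisfies (4). The other graph does not, because $t$ and $w$ are nonadjacent in $F$. ∎

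### S3.3. Theorem 3

*Membership.* A mixed graph has polynomial size. A move can be verified in polynomial space by enumerating separation statements. Reachability by moves is thus in nondeterministic polynomial space, which equals PSPACE (Savitch, 1970).

*Construction.* We reduce from the truth of
$$
\mathsf Q_nx_n\cdots\mathsf Q_1x_1\,\psi,
$$
where each $\mathsf Q_i$ is $\exists$ or $\forall$, and $\psi$ is a conjunction of a nonempty set $\mathcal T$ of clauses. This problem is PSPACE-complete (Stockmeyer & Meyer, 1973).

Let $\mathcal T_i^b$ be the set of clauses satisfied by setting $x_i=b$. For $X\subseteq\mathcal T$, define the statements
$$
\Phi_0(X):\ X=\mathcal T,\qquad
\Phi_i(X):\ \mathsf Q_i\,b\in\{0,1\}\ \ \Phi_{i-1}(X\cup\mathcal T_i^b).
$$
The formula is true exactly when $\Phi_n(\varnothing)$ holds. By induction, $\Phi_i(X)$ is monotone in $X$. It follows that $\Phi_{i-1}(X)$ implies $\Phi_i(X)$.

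The nodes, in temporal order, are
$$
s_1,\ldots,s_n,\qquad\text{the clauses in }\mathcal T,\qquad u_1^0,u_1^1,\ldots,u_n^0,u_n^1,\qquad z.
$$
Say that $u_i^0,u_i^1$ form *layer* $i$ and that $z$ forms layer $n+1$. The unknown edges are $c\to u_i^b$ for $c\in\mathcal T_i^b$. Write $F(u_i^b)=\mathcal T_i^b$ and $F(z)=\varnothing$.

For $v$ in layer $i$, let $N(v)$ consist of all nodes in earlier layers, all $s_j$ with $j<i$, and also $s_i$ if $v=u_i^0$. Any choice of sets $X_v\subseteq\mathcal T$ defines a *layered graph* as follows:

- each layer node $v$ has parent set $N(v)\cup X_v$;
- $u_i^0\leftrightarrow u_i^1$ is present whenever $\mathsf Q_i=\forall$;
- there are no other edges.

Let $G_1$ have $X_v=\mathcal T$ for every $v$. Let $G_0$ be the same except that $X_z=\varnothing$. We prove that $G_0\sim G_1$ if and only if $\Phi_n(\varnothing)$ holds.

*A true formula gives equivalent graphs.* In a layered graph, a *chain with label $X$* is a sequence $v_1,\ldots,v_r$ in strictly increasing layers such that:

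- $X_{v_h}=X$ for every $h$;
- $X_{v'}\subseteq X$ whenever $v'$ is the spouse of some $v_h$ with $h<r$.

To *relabel* the chain is to replace $X$ at $v_1,\ldots,v_r$, leaving everything else unchanged.

We first show that moves can relabel a chain by $X\cup F(v_1)$. Add the edges $v_1\leftrightarrow v_2\leftrightarrow\cdots\leftrightarrow v_r$. Consider an ancestral set meeting the chain, and let $v_j$ be the last chain node in it. The new edges merge the districts of $v_1,\ldots,v_{j-1}$ into that of $v_j$. Their blocks already lie in $\operatorname{pa}(v_j)$, so Fact 2 shows that the separations are unchanged.

Next add the unknown edges from $F(v_1)$ to $v_1$. Then add edges from $F(v_1)$ to each $v_h$ with $h>1$. This second addition changes no separation. Its tails are already ancestors of $v_h$, and they lie in the block of its district in every ancestral set containing $v_h$. Finally, remove the new bidirected edges, which is permitted by the first argument with the enlarged label.

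We now prove the following claim by induction on $i$.

> Suppose a chain has label $X$ and first node $v_1$ in layer $i$. Suppose also that $X_v=\mathcal T$ throughout all earlier layers and that $\Phi_{i-1}(X\cup F(v_1))$ holds. Then moves can relabel the chain by $\mathcal T$.

First relabel by $X'=X\cup F(v_1)$. If $i=1$, then $X'=\mathcal T$ and we are done.

Otherwise, let $U$ be all of layer $i-1$ if $\mathsf Q_{i-1}=\forall$. If $\mathsf Q_{i-1}=\exists$, let $U=\{u_{i-1}^b\}$ for a value $b$ witnessing $\Phi_{i-1}(X')$. In both cases, $\Phi_{i-2}(X'\cup F(u))$ holds for every $u\in U$.

Apply the induction hypothesis in reverse to each one-node chain $(u)$, $u\in U$. This lowers $X_u$ from $\mathcal T$ to $X'$. For any fixed $u\in U$, the sequence $u,v_1,\ldots,v_r$ is now a chain with label $X'$. The induction hypothesis relabels it by $\mathcal T$. If $U$ has a second member, one more application restores its set to $\mathcal T$. This proves the claim.

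Applying the claim to the chain $(z)$ in $G_0$ shows that $\Phi_n(\varnothing)$ implies $G_0\sim G_1$.

*Equivalent graphs give a true formula.* We construct an invariant property. Put
$$
\Pi_v=N(v)\cup\mathcal T,\qquad W_{ab}=\operatorname{an}_{G_1}(\{a,b\}).
$$
For an arbitrary graph $G$ and a layer node $v$, define
$$
m_G(v)=\{x\in\Pi_v:\ x\not\perp v\mid\Pi_v\setminus\{x\}\text{ in }G\}.
$$
Let $\mathcal P$ be the conjunction of three conditions, all determined by $\mathcal I(G)$.

- (P1) For each pair $a,b$ not joined by a directed edge of $G_1$, the relation $a\not\perp b\mid W_{ab}\setminus\{a,b\}$ holds in $G$ exactly when $a,b$ are spouses in $G_1$.
- (P2) For every $i$, $s_i\in m_G(u_i^0)$.
- (P3) For every $i$ and every $v$ in layer $i$, the statement $\Phi_{i-1}\{(m_G(v)\cap\mathcal T)\cup F(v)\}$ holds.

The directed part of $G_1$ is transitive. Thus both nodes of each pair in (P1) are childless in $W_{ab}$, and each $\Pi_v\cup\{v\}$ is ancestral with $v$ childless. By Fact 2, $G_1$ has $\mathcal P$.

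In $G_0$ we have $m_{G_0}(z)\cap\mathcal T=\varnothing$, so (P3) at $z$ is exactly $\Phi_n(\varnothing)$. It therefore suffices to prove that $\mathcal P$ is invariant.

We first show that every directed edge of a graph with $\mathcal P$ belongs to $G_1$. Adjacent nodes cannot be separated. By (P1) and the temporal order, the only possible exception is $u_i^0\to u_i^1$ with $\mathsf Q_i=\forall$.

By (P2), some walk connects $s_i$ to $u_i^0$ given $\Pi_{u_i^0}\setminus\{s_i\}=\Pi_{u_i^1}$. Appending the exceptional edge would connect $s_i$ to $u_i^1$ given the same set. This contradicts (P1) for the pair $s_i,u_i^1$.

Now let $e=t\to y\in F$, and suppose that $G$ or $G+e$ has $\mathcal P$. Since $e$ belongs to $G_1$, all directed edges of both graphs belong to $G_1$. Fact 2 therefore applies to $W_{ab}$ and $\Pi_v\cup\{v\}$ in both.

Condition (P1) now says only whether $a$ and $b$ share a district of $W_{ab}$. Since the two graphs have the same bidirected edges, it holds in both.

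The set $m_G(v)\cup\{v\}$ is the block of the district $D_v$ of $v$ in $\Pi_v\cup\{v\}$. Adding $e$ can change this block only by adding $t$, and only when $y\in D_v$. Thus (P2) holds in both graphs, and (P3) passes from $G$ to $G+e$ by monotonicity.

It remains to pass (P3) from $G+e$ to $G$. Write $Z_v=m_G(v)\cap\mathcal T$. We use induction on the layer $i$ of $v$. If $y=v$ or $y\notin D_v$, the argument of $\Phi_{i-1}$ is the same in both graphs.

Otherwise $y\in D_v$ lies in a layer $j<i$. Let $U=\{y\}$ if $\mathsf Q_j=\exists$, and let $U$ be all of layer $j$ if $\mathsf Q_j=\forall$. In the latter case, (P1) connects the two members of $U$ by bidirected edges within $\Pi_v$. Hence $U\subseteq D_v$ in both cases.

For $u\in U$ we have $\Pi_u\cup\{u\}\subseteq\Pi_v$. Therefore $D_u\subseteq D_v$ and $Z_u\subseteq Z_v$. The induction hypothesis and monotonicity give
$$
\Phi_{j-1}(Z_v\cup F(u))\qquad(u\in U).
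$$
By the choice of $U$, this proves $\Phi_j(Z_v)$. Since $j\le i-1$, it implies $\Phi_{i-1}(Z_v\cup F(v))$, which is (P3) at $v$.

Thus $\mathcal P$ is invariant. The construction takes polynomial time, which completes the reduction. ∎

### S3.4. Theorem 4

An outcome has no other observed descendant in any graph, so its latent descendants may be deleted. No treatment is an outcome. Let $F(y)$ be the set of tails of unknown edges into $y$.

Take $P\in\mathcal M(G\cup F)$ and a structural model generating it. Write the equation of each outcome as
$$
X_y=f_y(X_{F(y)},X_{J(y)},\varepsilon_y),\qquad J(y)=\operatorname{pa}_G(y)\setminus F(y).
$$
Replace $X_y$ by the vector
$$
\widetilde X_y=\bigl(f_y(x,X_{J(y)},\varepsilon_y)\bigr)_x,
$$
where $x$ ranges over the finitely many values of $X_{F(y)}$. No other equation is affected. The resulting observed law $\widetilde P$ has finite state spaces and belongs to $\mathcal M(G)$, hence to $\mathcal M(H)$.

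Take a model on $H$ generating $\widetilde P$. Let each outcome report only the coordinate of $\widetilde X_y$ indexed by the realized $X_{F(y)}$. Outcomes are childless, so this is a model on $H\cup F$. Its law is the image of $\widetilde P$ under coordinate selection, which is $P$. This proves the inclusion.

Applying the inclusion in both directions shows that $\mathcal M(G\cup F)$ is a function of $\mathcal M(G)$. It is invariant because $(G+e)\cup F=G\cup F$. Any invariant observable property has the same value at $G$ and $G\cup F$, and is therefore a function of $\mathcal M(G\cup F)$. ∎

### S3.5. Corollary 1

We may take latent nodes to be parentless without changing $\mathcal M$ or the projection (Evans, 2016). Adjacency then means a directed edge or a shared latent parent. A latent parent shared with $S$ can carry a copy of $S$, and so can imitate one directed edge out of $S$.

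We compute $\mathcal M(G\cup F)$, in which $T\to Y$ is present.

1. If $S$ is adjacent to neither node, we obtain exactly the laws in case 1.

2. If $S$ is adjacent only to $Y$, then $S\perp T$. Since $Y$ can read both $S$ and $T$, every law in case 2 is attained.

3. If $S$ is adjacent only to $T$ and $T\leftrightarrow Y$ is absent, then $S\perp Y\mid T$. Since $T$ can read $S$, every law in case 3 is attained.

4. Suppose $S$ is adjacent only to $T$ and $T\leftrightarrow Y$ is present. Since $T$ can read $S$, the model contains the instrumental model. Conversely, latent parents shared by $S$ and $T$ do not point to $Y$. The equation for $T$ can redraw them from their conditional law given $S$ without changing the observed law. The two models are therefore equal.

5. Suppose $S$ is adjacent to both nodes. If at least one adjacency is directed, both $T$ and $Y$ can read $S$, so all laws are attained. Otherwise, let a latent parent of $S$ and $T$ carry the value of $T$. Independently, let a latent parent of $S$ and $Y$ carry, for each $t$, a pair $(S_t,Y_t)$ with the desired conditional law given $T=t$. Setting $(S,Y)=(S_T,Y_T)$ attains any law.

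Fact 2 gives the two columns of relations in the table. If $S$ and $Y$ are nonadjacent, we are in case 1, 3 or 4. Then $\mathcal M(G)$ lies in the instrumental model and (3) always holds.

If they are adjacent, $G$ generates the law in which $T$ is constant and $Y=S$ is a fair bit. The left side of (3) then equals two. So (3) can fail exactly when $S$ and $Y$ are adjacent, and this condition is invariant.

The five rows have distinct values of three observable invariants, so their models are distinct. Theorem 4 shows that they determine every invariant observable property. ∎
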